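# OPTIMAL MONOTONE MULTIPLICATIVE ALGORITHMS FOR NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nakano et al. proved that the multiplicative updates for nonnegative matrix factorization with β-divergence are monotone when damped by an exponent $\varphi(\beta)$. For every $\beta\notin[1,2]$, where this damping is active, we give closed-form monotone updates with strictly longer steps, at the cost of one more matrix product per factor. We then study all rules that compute each multiplier from the associated weighted distribution of data and model values. For positive data, we characterize those that are monotone in all dimensions, and show that the longest of our updates attains the largest possible local exponent among them. Finally, we compare linearized convergence factors at local minimizers with positive data, a positive model and no vanishing component. At an exact factorization, one basic new iteration is worth at least $1/\varphi(\beta)$ damped iterations.

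## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) approximates a data matrix $\mathbf Y$ by a product $\mathbf{HU}$ of nonnegative matrices. The error is often measured by the β-divergence, which includes the Euclidean ($\beta=2$), Kullback-Leibler ($\beta=1$) and Itakura-Saito ($\beta=0$) costs.

The classical multiplicative updates were shown to be monotone for $\beta=1,2$ in [1], and for $1\le\beta\le2$ in [2]. Nakano et al. [3], and independently Févotte and Idier [4], covered all real β by raising the multiplier to a power $\varphi(\beta)\le1$. This slows the algorithm, and $\varphi(\beta)\to0$ as $|\beta|\to\infty$.

The work closest to ours is [4], which obtains longer steps from the same auxiliary function. It proves that the undamped update is monotone for $0<\beta<1$, extending the case $\beta=0$ of [5], and it introduces majorization-equalization, which locally doubles the damped step. Other work treats local stability for constant exponents [6], joint majorization [7], extrapolation [8], tensor models [9], and convergence when the factors are bounded away from zero [10].

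This paper determines how long a monotone step can be near stationarity. For $\beta\notin[1,2]$ we construct a strictly tighter auxiliary function, which raises the local exponent from $\varphi(\beta)$ in [3] and $2\varphi(\beta)$ in [4] to an explicit data-dependent value $2\eta^*>2\varphi(\beta)$. This value equals 2 at an exact fit of positive data. It is optimal among the rules defined in Section 5, which update one factor at a time and use no past iterates. As in [3], the global guarantee is monotonicity; we do not claim that the unmodified iterates always converge.

Several ideas are borrowed. The freedom in choosing a convex-concave decomposition is noted in [4], and surrogates of least curvature were sought in tomography in [11]. Our overrelaxation follows [4, 12]. The duality in Section 5 is related to one used in Bayesian persuasion [13], and the quadratic eigenvalue problem in Section 6 comes from the theory of successive overrelaxation [14].

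Sections 2 and 3 fix the notation and recall the known algorithms. Section 4 derives the new updates, Section 5 proves their optimality, and Section 6 compares convergence speeds.

## 2. NONNEGATIVE MATRIX FACTORIZATION WITH β-DIVERGENCE

Let $\mathbf Y$, $\mathbf H$ and $\mathbf U$ be nonnegative matrices of sizes $\Omega\times T$, $\Omega\times K$ and $K\times T$, and put $\mathbf X=\mathbf{HU}$. The objective function is

$$\mathcal J_\beta(\mathbf H,\mathbf U)=\sum_{\omega,t}d_\beta(Y_{\omega,t}|X_{\omega,t}),\qquad d_\beta(y|x)=\frac{y^\beta}{\beta(\beta-1)}+\frac{x^\beta}{\beta}-\frac{yx^{\beta-1}}{\beta-1},$$

with limits taken at $\beta=0,1$. The symbol $\cdot$, quotients and functions of matrices act entrywise. The gradient in $\mathbf H$ is $\mathbf Q-\mathbf P$, where

$$\mathbf P=(\mathbf Y\cdot\mathbf X^{\beta-2})\mathbf U^T,\qquad \mathbf Q=\mathbf X^{\beta-1}\mathbf U^T .$$

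We describe the update of $\mathbf H$; that of $\mathbf U$ follows by transposition. One iteration updates $\mathbf H$ and then $\mathbf U$. We drop the indices $(\omega,k)$ when discussing a single entry.

**Standing assumption.** $\mathbf X$ and $\mathbf P$ are positive, and $\mathbf Y$ is positive if $\beta\le0$.

The condition on $\mathbf X$ and $\mathbf P$ holds at every step if the initial factors are positive and $\mathbf Y$ has no zero row or column.

For a pair $e=(y,x)$ and $s>0$, define

$$\psi_e(s)=\frac{d_\beta(y|xs)-d_\beta(y|x)}{x},\qquad\text{so that}\qquad \psi_e'(s)=x^{\beta-1}s^{\beta-1}-yx^{\beta-2}s^{\beta-2}.\tag{1}$$

Put $e_{\omega,t}=(Y_{\omega,t},X_{\omega,t})$ and $\lambda_{\omega,t,k}=H_{\omega,k}U_{k,t}/X_{\omega,t}$. Multiplying each $H_{\omega,k}$ by $z_{\omega,k}>0$ changes the objective by

$$\delta\mathcal J=\sum_{\omega,t}X_{\omega,t}\,\psi_{e_{\omega,t}}\Big(\sum_k\lambda_{\omega,t,k}z_{\omega,k}\Big).\tag{2}$$

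## 3. CONVENTIONAL ALGORITHMS

### 3.1. Damped multiplicative updates

If $\Psi_e\ge\psi_e$ are convex functions, then (2) and Jensen's inequality give

$$\delta\mathcal J\le\sum_{\omega,k}H_{\omega,k}\sum_tU_{k,t}\Psi_{e_{\omega,t}}(z_{\omega,k}).\tag{3}$$

For $1\le\beta\le2$ one can take $\Psi_e=\psi_e$. Otherwise [3, 4] replace the concave term of $\psi_e$ by its tangent at 1; call the result $\Psi^0_e$. Write $I_p(z)=\int_1^zs^{p-1}ds$. The inner sum in (3) is then

$$F_0(z)=\begin{cases}Q\,(z-1)-P\,I_{\beta-1}(z)&(\beta<1)\\ Q\,I_\beta(z)-P\,(z-1)&(\beta>2).\end{cases}$$

Minimizing the bound gives the algorithm "AUX" of [3, Theorem 1], with multiplier $(P/Q)^{\varphi}$, where

$$\varphi=\varphi(\beta)=1/\max\{1,\ 2-\beta,\ \beta-1\}.$$

### 3.2. Longer steps

Any multipliers with $F_0(z)\le0$ preserve monotonicity. The classical multiplier $P/Q$ ("MU") satisfies this condition for $0\le\beta<1$ [4, 5]. Majorization-equalization ("ME") uses the second zero of $F_0$ when it exists [4], and is the longest step that $F_0$ can justify.

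## 4. NEW MULTIPLICATIVE ALGORITHMS

Let $\beta\notin[1,2]$ and $\tau=1-\varphi\in(0,1)$. Define a sign $\sigma$ and three functions of $(y,x)$ by

$$(\sigma,a,b)=\begin{cases}(-1,\ yx^{\beta-2},\ x^{\beta-1})&(\beta<1)\\(+1,\ x^{\beta-1},\ yx^{\beta-2})&(\beta>2),\end{cases}\qquad c=\min\{a,\tau b\}.$$

Set $\mathbf A=a(\mathbf Y,\mathbf X)\mathbf U^T$, $\mathbf B=b(\mathbf Y,\mathbf X)\mathbf U^T$ and $\mathbf C=c(\mathbf Y,\mathbf X)\mathbf U^T$. The first two are $\mathbf P$ and $\mathbf Q$ in some order, so only $\mathbf C$ is new. We have $0<C\le\min\{A,\tau B\}$. The basic multiplier is

$$Z=V^{\sigma\varphi},\qquad V=\begin{cases}\dfrac{B-C}{A-C}&(B\le A)\\[3mm]\dfrac{B+C+\sqrt{(B+C)^2-4AC}}{2A}&(B>A).\end{cases}\tag{4}$$

For example, if $\beta=0$ and $P\ge Q$, it replaces $\sqrt{P/Q}$ by $\sqrt{(P-C)/(Q-C)}$.

To lengthen the step further, define

$$F(z)=\sigma\times\begin{cases}(A-C)I_{1+\sigma/\varphi}(z)-(B-C)(z-1)&(z^\sigma\le1)\\ A\,I_{1+\sigma/\varphi}(z)-(B+C)(z-1)+C\,I_{1-\sigma/\varphi}(z)&(z^\sigma\ge1),\end{cases}$$

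and, for $1\le\gamma\le2$,

$$Z_\gamma=\begin{cases}Z^\gamma&\text{if }F(Z^\gamma)\le0\\[1mm] Z+\dfrac{F(Z)}{F(Z)-F(Z^\gamma)}\,(Z^\gamma-Z)&\text{otherwise.}\end{cases}\tag{5}$$

This takes a bounded number of scalar operations per entry and no evaluation of the objective. Our first result is the following.

**Theorem 1.** *Let $\beta\notin[1,2]$ and $1\le\gamma\le2$, and let the standing assumption hold.*

*(i) $\mathcal J_\beta$ is non-increasing under $\mathbf H\leftarrow\mathbf H\cdot\mathbf Z_\gamma$, and $\mathbf Z_1=\mathbf Z$. More generally, it is non-increasing under any positive multipliers that satisfy $F(z)\le0$ entrywise.*

*(ii) If $P\ne Q$, then $(P/Q)^\varphi$ lies strictly between $1$ and $Z_\gamma$.*

*(iii) $F(z)<F_0(z)$ for all $z\ne1$. Hence every multiplier $z\neq1$ justified by $F_0$, including that of ME, is interior to the set $\{F\le0\}$.*

The proof uses (3) with a new convex bound. Lemma 1 constructs this bound and shows that its curvature at $s=1$ is the least possible for a convex upper bound touching there.

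**Lemma 1.** *Let $\ell(v)=(v-1)/\max\{1,v\}$, and define $\Psi_e$ by $\Psi_e(1)=0$ and*

$$\Psi_e'(s)=\sigma\big(av-b-c\,\ell(v)\big),\qquad v=s^{\sigma/\varphi}.$$

*Then $\Psi_e$ is convex and twice continuously differentiable, $\psi_e\le\Psi_e\le\Psi_e^0$, and $\Psi_e''(1)=(a-c)/\varphi=[\psi_e''(1)]_+$, where $[u]_+=\max\{u,0\}$.*

*Proof of Lemma 1.* The function $\ell$ is continuously differentiable with $0<\ell'\le1$. Since $c\le a$,

$$\Psi_e''(s)=\big(a-c\,\ell'(v)\big)\frac{v}{\varphi s}\ge0 .$$

In both ranges of β, (1) gives

$$\psi_e'(s)=\sigma(av-bv^\tau),\qquad(\Psi_e^0)'(s)=\sigma(av-b).$$

Thus $\psi_e''(1)=(a-\tau b)/\varphi$, whose positive part is $(a-c)/\varphi$.

The number $c\,\ell(v)$ lies between $0$ and $b(v^\tau-1)$, because

$$\begin{aligned}0&\ge c(v-1)\ge\tau b(v-1)\ge b(v^\tau-1)&&(v\le1),\\ 0&\le c(1-1/v)\le\tau b\log v\le b(v^\tau-1)&&(v\ge1).\end{aligned}$$

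Also, $\sigma(v-1)$ has the sign of $s-1$. Hence $\psi_e'\le\Psi_e'\le(\Psi_e^0)'$ for $s\ge1$, with the inequalities reversed for $s\le1$. Integration from 1 completes the proof. □

*Proof of Theorem 1.* Let $G(v)=Av-B-C\ell(v)$. Summing the functions of Lemma 1 gives

$$\sum_tU_{k,t}\Psi_{e_{\omega,t}}(z)=\sigma\int_1^zG(s^{\sigma/\varphi})\,ds=F(z).$$

So $F$ is convex, $F(1)=0$, $F'(1)=Q-P$, and (3) reads

$$\delta\mathcal J\le\sum_{\omega,k}H_{\omega,k}F_{\omega,k}(z_{\omega,k}).\tag{6}$$

If $B\le A$, then $C<B\le A$, so $V\in(0,1]$ and $G(V)=0$. If $B>A$, the polynomial $Av^2-(B+C)v+C$ is negative at 1 and equals $vG(v)$ for $v\ge1$. Its larger root $V$ therefore satisfies $V>1$ and $G(V)=0$. In both cases $Z$ minimizes $F$, so $F(Z)\le0$ and $Z_1=Z$.

In the second case of (5), $Z_\gamma$ is the point where the chord of $F$ between $Z$ and $Z^\gamma$ vanishes. Convexity gives $F(Z_\gamma)\le0$. With (6), this proves (i).

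The equation $G(V)=0$ says that $V=B/A+(C/A)\ell(V)$. If $A\ne B$, then $B/A$ lies strictly between 1 and $V$. Raising to the power $\sigma\varphi$ places $(P/Q)^\varphi$ strictly between 1 and $Z$. Since $Z_\gamma$ lies between $Z$ and $Z^\gamma$, (ii) follows.

Finally, $F_0(z)-F(z)=\sigma C\int_1^z\ell(s^{\sigma/\varphi})\,ds>0$ for $z\ne1$, which is (iii). □

## 5. OPTIMALITY

In this section the data are positive and β is any real number. A *profile* is a finitely supported probability measure on $(0,\infty)^2$. The profile of the entry $H_{\omega,k}$ is

$$\mu_{\omega,k}=\sum_tU_{k,t}\,\delta_{e_{\omega,t}}\Big/\sum_tU_{k,t}.$$

A *rule* is an arbitrary map $\Phi$ from profiles to $(0,\infty)$, applied as $H_{\omega,k}\leftarrow H_{\omega,k}\Phi(\mu_{\omega,k})$. This covers every multiplier computed entrywise from ratios of any number of products $f(\mathbf Y,\mathbf X)\mathbf U^T$, including MU, AUX and $Z_\gamma$. A rule is *monotone* if $\delta\mathcal J\le0$ for all $\Omega,T,K$, all positive $\mathbf Y$ and $\mathbf H$, and all nonnegative $\mathbf U$ without a zero row or column.

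Put $P(\mu)=\int yx^{\beta-2}d\mu$ and $Q(\mu)=\int x^{\beta-1}d\mu$, and call $\mu$ *stationary* if they are equal. A rule has *exponent* $\eta$ at a stationary $\mu$ if

$$\Phi(\mu')-1=(\eta+o(1))\big(P(\mu')/Q(\mu')-1\big)$$

whenever $\mu'\to\mu$ weakly with supports in a compact subset of $(0,\infty)^2$. AUX and MU have exponents $\varphi$ and 1. ME has exponent $2\varphi$, by Taylor expansion of its auxiliary function. For stationary $\mu$, define

$$\eta^*(\mu)=Q(\mu)\Big/\int[\psi_e''(1)]_+\,d\mu(e).\tag{7}$$

The denominator is positive, because $\int\psi_e''(1)d\mu=(\beta-1)Q-(\beta-2)P=Q$.

The first theorem below shows that the argument (3) accounts for every monotone rule. The second gives the sharp bound on exponents.

**Theorem 2.** *A rule $\Phi$ is monotone if and only if there are convex functions $\Psi_e:(0,\infty)\to(-\infty,+\infty]$, $e\in(0,\infty)^2$, such that $\Psi_e\ge\psi_e$ and*

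$$\int\Psi_e(\Phi(\mu))\,d\mu(e)\le0\quad\text{for every profile }\mu.\tag{8}$$

*If $\Phi=1$ on stationary profiles, these functions satisfy $\Psi_e(1)=\psi_e(1)=0$.*

**Theorem 3.** *Let $\mu$ be a stationary profile.*

*(i) If a monotone rule has exponent $\eta$ at $\mu$, then $\eta\le2\eta^*(\mu)$.*

*(ii) For $\beta\notin[1,2]$, the rule $Z_\gamma$ has exponent $\gamma\eta^*(\mu)$. Thus $Z_2$ attains the bound at every stationary profile. Moreover $\varphi<\eta^*(\mu)\le1$, with $\eta^*(\mu)=1$ if $y=x$ on the support of $\mu$.*

Both proofs rest on the next lemma, which turns a way of coupling several profiles into an NMF problem.

**Lemma 2.** *Let $\Phi$ be monotone and let $\mu_1,\dots,\mu_K$ be profiles. Suppose that finitely many weights $w_j>0$, pairs $e_j\in(0,\infty)^2$ and probability vectors $\lambda_j\in\mathbb R^K$ satisfy $\sum_jw_j\lambda_{j,k}\delta_{e_j}=m_k\mu_k$ for each $k$, with $m_k\ge0$. Then*

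$$\sum_jw_j\,\psi_{e_j}\Big(\sum_k\lambda_{j,k}\Phi(\mu_k)\Big)\le0.\tag{9}$$

*Proof of Lemma 2.* Discard the indices with $m_k=0$, for which all $\lambda_{j,k}$ vanish. Write $e_j=(y_j,x_j)$. For $R>0$, put $n_j=\lfloor Rw_j/x_j\rfloor+1$ and $u_j=Rw_j/(n_jx_j)\in(0,1)$.

Take $\Omega=1$ and let all entries of $\mathbf H$ be 1. For each $j$, create $n_j$ columns with data $y_j$ and $U_{k,t}=u_jx_j\lambda_{j,k}$. For each $j$, also add a component equal to $(1-u_j)x_j$ on these columns and to zero elsewhere.

The model value on these columns is $x_j$. Component $k$ has profile $\mu_k$, and the $j$-th added component has profile $\delta_{e_j}$. By (2) and monotonicity,

$$\sum_jn_jx_j\,\psi_{e_j}\Big(u_j\sum_k\lambda_{j,k}\Phi(\mu_k)+(1-u_j)\Phi(\delta_{e_j})\Big)\le0 .$$

Divide by $R$ and let $R\to\infty$. Then $n_jx_j/R\to w_j$ and $u_j\to1$, which gives (9). □

*Proof of Theorem 2.* Sufficiency follows from (3), with terms of zero weight omitted.

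For necessity, first fix $\varepsilon>0$ and profiles $\mu_1,\dots,\mu_K$. Let $z_k=\Phi(\mu_k)$, and let $E$ be the union of their supports. In $\mathbb R^{E\times K}\times\mathbb R$, consider

$$\begin{aligned}\mathcal A&=\operatorname{conv}\big\{(\delta_e\otimes\lambda,\ \psi_e(\lambda^Tz)):e\in E,\ \lambda\text{ a probability vector}\big\},\\ \mathcal B&=\operatorname{conv}\{\mu_k\otimes\delta_k:1\le k\le K\}\times[\varepsilon,\infty).\end{aligned}$$

The first set is compact, the second is closed, and Lemma 2 says that they are disjoint. They can therefore be strictly separated. All arrays $W$ occurring as first coordinates have total mass 1, so the separating constant can be absorbed into the linear form. We obtain $q\in\mathbb R^{E\times K}$ and $\alpha\in\mathbb R$ such that $\alpha r-\langle q,W\rangle$ is negative for $(W,r)\in\mathcal A$ and positive for $(W,r)\in\mathcal B$.

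Since $\mathcal B$ is unbounded above, $\alpha\ge0$. If $\alpha=0$, then all $q_{e,k}>0$ while $\sum_e\mu_k(e)q_{e,k}<0$, which is impossible. Scaling to $\alpha=1$ gives

$$\psi_e(\lambda^Tz)<\sum_k\lambda_kq_{e,k},\qquad\sum_e\mu_k(e)q_{e,k}<\varepsilon .$$

For $e\in E$, let $\Psi_e(s)$ be the minimum of $\sum_k\lambda_kq_{e,k}$ over probability vectors with $\lambda^Tz=s$, or $+\infty$ if there is none. For $e\notin E$, let $\Psi_e\equiv+\infty$. These functions are convex and dominate $\psi_e$. Since $\Psi_e(z_k)\le q_{e,k}$, they satisfy (8) for $\mu_1,\dots,\mu_K$ with $\varepsilon$ in place of 0.

Now regard a family $(\Psi_e)$ as a point of $\prod_{e,s}[\psi_e(s),+\infty]$, which is compact by Tychonoff's theorem. The convex families form a closed subset. Within it, each condition $\int\Psi_e(\Phi(\mu))d\mu\le\varepsilon$ defines a closed set. We have shown that any finitely many of these sets intersect. Hence all of them do, which proves (8).

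Finally, each $e=(y,x)$ belongs to the support of a stationary profile, obtained by mixing it suitably with $(x,y)$. If $\Phi=1$ there, then (8) forces $\Psi_e(1)=0$, because every term of the sum is nonnegative. □

*Proof of Theorem 3.* Write $Q=Q(\mu)$ and $\kappa=Q/\eta^*(\mu)$.

(i) Let $E_+$ be the nonempty set of atoms of $\mu$ with $\psi_e''(1)>0$. Form $\mu_\pm$ by moving each atom $(y,x)\in E_+$ to $((1\pm\varepsilon)y,x)$. Then $Q(\mu_\pm)=Q$ and $P(\mu_\pm)=Q(1\pm h)$, where $h$ is a fixed positive multiple of $\varepsilon$. Therefore

$$z_\pm:=\Phi(\mu_\pm)=1\pm\eta h+o(h).$$

Apply Lemma 2 to $\mu_+$ and $\mu_-$ as follows. Each moved atom keeps its weight and has $\lambda=(1,0)$ or $(0,1)$, according to its profile. Each atom $e\notin E_+$ of $\mu$ has weight $2\mu(e)$ and $\lambda=(\frac12,\frac12)$.

Expand (9) at $s=1$. The linear terms sum to

$$-Qh(z_+-1)+Qh(z_--1)=-2Q\eta h^2+o(h^2).$$

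The remainders from the moved atoms sum to $\kappa\eta^2h^2+o(h^2)$. The other remainders are $o(h^2)$, because $(z_++z_-)/2=1+o(h)$. Thus $\kappa\eta^2\le2Q\eta$, which implies $\eta\le2\eta^*(\mu)$.

(ii) At $\mu$ we have $A=B=Q$, and Lemma 1 gives $\kappa=(A-C)/\varphi$. Hence

$$\eta^*(\mu)=\varphi A/(A-C).\tag{10}$$

Since $0<C\le\tau A$, with $C=\tau A$ when $y=x$ on the support, the assertions about $\eta^*$ follow.

As $\mu'\to\mu$, the values $A,B,C$ converge and $V\to1$. Put $g=P(\mu')-Q(\mu')$. The equation $G(V)=0$ reads $A(V-1)-C\ell(V)=\sigma g$, so $Z-1=(1+o(1))g/\kappa$. Also $F''(z)\to\kappa$ as $(\mu',z)\to(\mu,1)$. Consequently,

$$F(Z)=\Big(-\frac12+o(1)\Big)\frac{g^2}{\kappa},\qquad F(Z^\gamma)=\Big(\frac{\gamma^2}2-\gamma+o(1)\Big)\frac{g^2}{\kappa}.$$

Since $\gamma^2/2-\gamma\le0$, the second case of (5) can occur only with $F(Z^\gamma)=o(g^2)$, and then its fraction tends to 1. In both cases $Z_\gamma-1=(\gamma+o(1))g/\kappa$, as required. □

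Information beyond $P/Q$ is necessary for this gain. Let $\beta\notin[1,2]$, and take the profile with atoms $(1,\varepsilon)$ and $(\varepsilon,1)$ and weights proportional to $x^{2-\beta}$. It is stationary and has $C/A\le2\varepsilon$. Letting $\varepsilon\to0$ in (10) shows that a monotone rule depending on $P/Q$ alone cannot have an exponent above $2\varphi$.

## 6. CONVERGENCE SPEED

We compare the algorithms through their linearizations, as in [6]. Let $\mathbf Y>0$, and let $\theta=(\mathbf H,\mathbf U)$ be a local minimizer over nonnegative factors. Assume that $\mathbf{HU}>0$ and that no column of $\mathbf H$ or row of $\mathbf U$ vanishes. Individual entries may be zero. Each entry $\theta_i$ has $P_i\le Q_i$, with equality if $\theta_i>0$, so $\theta$ is a fixed point.

The *convergence factor* of an algorithm is the largest modulus of an eigenvalue other than 1 of the Jacobian of one iteration at $\theta$, or 0 if there is none. The eigenvalue 1 is always present because of scaling invariance. Put

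$$\eta_i=\begin{cases}\gamma\,\eta^*(\mu_i)&(P_i=Q_i)\\ \log Z_{\gamma,i}\,/\log(P_i/Q_i)&(P_i<Q_i),\end{cases}\qquad\eta_{\min}=\min_i\eta_i,$$

where $i$ runs over the entries of both factors and $\mu_i$ is the profile of entry $i$. Theorems 1 and 3 give $\eta_{\min}>\varphi$, and $\eta_{\min}=\gamma$ if $\mathbf Y=\mathbf{HU}$.

**Theorem 4.** *Let $\beta\notin[1,2]$, $1\le\gamma<2$ and $0<\eta_0\le\eta_{\min}$. At a minimizer as above, let $\varrho$ and $\varrho_0$ be the convergence factors of the rules $Z_\gamma$ and $(P/Q)^{\eta_0}$. Then*

$$\varrho\le\max\big\{\gamma-1,\ \varrho_0^{\,\eta_{\min}/\eta_0}\big\}<1 .$$

We first dispose of the zero entries, and then compare two symmetric quadratic eigenvalue problems.

*Proof of Theorem 4.* Put $\alpha=\eta_0/\eta_{\min}\in(0,1]$. At a zero entry, the differential of the new update is $(P_i/Q_i)^{\eta_i}d\theta_i$, and that of the other update is $(P_i/Q_i)^{\eta_0}d\theta_i$. Both Jacobians are therefore block triangular. The two eigenvalues belonging to a zero entry either both equal 1, or satisfy

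$$(P_i/Q_i)^{\eta_i}\le\big((P_i/Q_i)^{\eta_0}\big)^{1/\alpha}<1.$$

It remains to treat the positive entries. Let $M$ be the Hessian of $\mathcal J_\beta$ in these entries, partitioned according to the two factors, and let $N=\operatorname{diag}(M_{11},M_{22})$. Put

$$D=\operatorname{diag}\Big(\frac{Q_i}{\eta_i\theta_i}\Big),\qquad D^0=\operatorname{diag}\Big(\frac{Q_i}{\eta_0\theta_i}\Big).$$

Then

$$0\preceq M\preceq2N,\qquad N\preceq\gamma D,\qquad D\preceq\alpha D^0.\tag{11}$$

Indeed, $M\succeq0$ by minimality, and $2N-M$ is $M$ conjugated by $\operatorname{diag}(I,-I)$. The bound on $N$ follows by comparing second derivatives in (6), where $F''(1)=Q/\eta^*$. The last inequality follows from $\eta_i\ge\eta_{\min}$.

By Theorem 3(ii), the linearized iteration $u\mapsto u'$ is

$$D_1(u_1'-u_1)=-M_{11}u_1-M_{12}u_2,\qquad D_2(u_2'-u_2)=-M_{21}u_1'-M_{22}u_2 .$$

Substitute $u'=\nu^2u$ and $\xi=(\nu u_1,u_2)$. For complex $\nu\ne0$, we find that $\nu^2$ is an eigenvalue exactly when

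$$L(\nu)=\nu M+(1-\nu)N-(1-\nu^2)D$$

is singular. The same holds for the other rule, with $L^0$ defined from $D^0$.

Suppose $L(\nu)\xi=0$ with $\xi\ne0$. If $\nu$ is not real, then $\nu$ and $\bar\nu$ are the roots of the real quadratic $\xi^*L(\cdot)\xi$. Hence

$$|\nu|^2=\xi^*(N-D)\xi\,/\,\xi^*D\xi\le\gamma-1 .$$

If $\nu$ is real, we may take $\nu>0$. Values $\nu>1$ are excluded, because then $L(\nu)=\nu M+(\nu-1)\big((1+\nu)D-N\big)\succ0$. Both observations also apply to $L^0$, since $N\preceq\gamma D^0$. This shows $\varrho_0<1$.

The remaining case is $0<\nu<1$ with $\nu^2>\gamma-1$, where $\xi$ can be taken real. On $\ker M$, the form $L(\nu)$ equals $(1-\nu)\big(N-(1+\nu)D\big)$, which is negative definite because $1+\nu>\gamma$. Therefore $\xi\notin\ker M$, and $L(\nu)$ is negative semidefinite on $S=\ker M\oplus\mathbb R\xi$.

Put $\nu_0=1-\alpha+\alpha\nu$. We claim that $L^0(\nu_0)$ is also negative semidefinite on $S$. Take $w\in S$ with $w^TDw=1$, and set $m=w^TMw/(1-\nu)$ and $n=w^TNw$. From $w^TL(\nu)w\le0$ and (11),

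$$\nu m+n\le1+\nu,\qquad(1-\nu)m\le2n .$$

Together these give $m\le2$. Using $w^TD^0w\ge1/\alpha$, we obtain

$$\frac{w^TL^0(\nu_0)w}{1-\nu}\le\nu_0m+\alpha n-1-\nu_0=(1-\alpha)(m-2)+\alpha(\nu m+n-1-\nu)\le0,$$

which proves the claim.

The $(\dim S)$-th smallest eigenvalue of $L^0(\nu_0)$ is thus nonpositive, whereas that of $L^0(1)=M$ is positive. By continuity, $L^0(\nu')$ is singular for some $\nu'\in[\nu_0,1)$. The weighted arithmetic-geometric mean inequality now gives $\varrho_0\ge\nu_0^2\ge\nu^{2\alpha}$, that is, $\nu^2\le\varrho_0^{1/\alpha}$. □

Theorem 4 gives the following comparisons.

- **AUX.** With $\gamma=1$ and $\eta_0=\varphi$, the new convergence factor is strictly smaller whenever $\varrho_{\rm AUX}>0$. At an exact factorization,
$$\varrho\le\varrho_{\rm AUX}^{\,\max\{2-\beta,\ \beta-1\}}.$$
- **MU.** At an exact factorization, $\varrho\le\max\{\gamma-1,\varrho_{\rm MU}^{\gamma}\}$. This is a strict improvement for $1<\gamma<1+\varrho_{\rm MU}$.
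- **ME.** At a minimizer with positive factors, ME has the same Jacobian as the rule with $\eta_0=2\varphi$. For $\gamma$ close enough to 2 we have $\eta_{\min}>2\varphi$, and the improvement is then strict if $\varrho_{\rm ME}>\gamma-1$.

These comparisons count iterations. Including the formation of $\mathbf{HU}$, the new update of one factor uses four matrix products where AUX uses three. We have not measured running times.

## 7. CONCLUSIONS

For every $\beta\notin[1,2]$, we strengthened the monotonicity theorem of [3] to closed-form updates with strictly longer steps, and bounded the resulting gain in the linearized convergence factor. For positive data, every monotone rule based on profiles is certified by Jensen's inequality applied to convex upper bounds, and none has a larger local exponent than $Z_2$. A numerical study of the choice of $\gamma$, and the combination of the new auxiliary function with extrapolation, are left for future work.
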